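\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\Co}{\mathcal{C}_0}
\newcommand{\Ro}{\mathcal{R}_0}
\newcommand{\Ctwo}{\mathcal{C}^2}
\newcommand{\DL}{\mathcal{D}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\iter}{^{\circledast}}
\newcommand{\id}[1]{\mathit{#1}}

\title{On the Verification of Graph Rewriting Loops without
Invariants: Two Decidable Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Hoare calculi for graph transformations with node cloning and node
merging rely on loop invariants supplied by the user. We give two
classes of rewrite systems whose partial correctness over all finite
graphs is decidable without invariants. In both, the nodes of left-hand
sides carry propositional conditions, and strategies are \emph{flat}:
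they test no assertion inside a loop. \emph{Oblivious} systems match no
edges. They create, delete, relabel and clone nodes, and are verified
against two-variable logic with counting. \emph{Separated} systems match
patterns of any shape and can also merge nodes, redirect edges and add
edges, under three restrictions: no edge label is both matched and
added, no edge is deleted on its own, and cloning treats self-loops like
other edges. They are verified against an extension of the description
logic $\mathcal{ALCUIO}$. Both problems are Ackermann-complete, by exact
reductions to and from Petri net reachability. We also compute an
inductive invariant, in a richer logic, for every correct loop over a
choice of oblivious rules. Finally, correctness becomes undecidable if
oblivious systems may match, add or redirect edges or merge nodes, or if
any one of the three restrictions on separated systems is lifted.
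\end{abstract}

\section{Introduction}\label{sec:intro}

Networks, databases and software models are often represented as graphs
and updated by rewrite rules. Such an update usually contains a loop,
and it is meant to work on every graph that satisfies a precondition,
however large. One would like an algorithm that decides whether all its
results satisfy a given postcondition.

Brenas, Echahed and Strecker \cite{BES18} study this question for rules
whose right-hand sides are sequences of elementary actions, node
\emph{cloning} and node \emph{merging} among them. They define a weakest
precondition calculus and look for decidable logics in which its proof
obligations can be written. These include two-variable logic with
counting, $\Ctwo$, and the description logic $\mathcal{ALCUIO}$. The
obligations depend on invariants chosen by the user, so an invalid
obligation does not show that the program is wrong.

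In this paper we decide partial correctness itself, for two classes of
their rules. The input graphs are all the finite models of the
precondition, with no bound on their size, degree or width. The nodes of
left-hand sides carry propositional conditions. Strategies are
\emph{flat}: they may contain several loops, but test assertions only
outside them. A loop that applies rules as long as possible is covered
when its exit condition belongs to the assertion logic. Under these
assumptions we prove the following.
\begin{itemize}
\item Correctness with $\Ctwo$ assertions is decidable for
\emph{oblivious} systems (Theorem~\ref{th:c2}). Their rules match any
number of nodes but no edges. They create, delete and relabel nodes, and
use every form of cloning of \cite{BES18}.
\item Correctness with $\mathcal{ALCUIO}$ assertions is decidable for
\emph{separated} systems (Theorem~\ref{th:dl}). Their rules match
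patterns of any shape and use all actions except the deletion of a
single edge. No edge label may be both matched and added, and cloning
must be \emph{uniform}, as sesqui-pushout cloning \cite{CHHK06} is.
Assertions may also use regular paths over the matched labels and count
edges with the added labels.
\item Both problems are Ackermann-complete. Each becomes undecidable
when any one of the features listed in Theorem~\ref{th:undec} is added.
\end{itemize}
For a correct loop over a choice of oblivious rules, an inductive
invariant can moreover be computed. It is written in $\Ctwo$ extended
with set quantifiers and Presburger constraints (Theorem~\ref{th:inv}).

The proofs have two steps in common. First, cloning lets a program keep
a copy of its graph, so that all assertions can be checked at the end of
the run. Second, each node guesses a finite description of its eventual
descendants and records the guesses of the nodes around it. An action
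may change unboundedly many edges, but it changes this information only
at the nodes it names. The program then behaves exactly like a Petri net
with one token per node. For separated systems, a further argument
reduces the matched edges to a bounded amount of information per node.

Deductive methods for graph programs, such as those based on nested
conditions \cite{HP09,PP12}, also need invariants. Ahmetaj et al.\
\cite{ACOS17} decide the preservation of description logic constraints
by loop-free updates, and show that unbounded planning with these
updates is undecidable in general. Bertrand et al.\ \cite{BDKSS12}
classify reachability and coverability problems for graph rewriting.
K\"onig and St\"uckrath \cite{KS14} decide coverability for systems with
edge contraction rules, or with paths of bounded length. There the
errors form an upward-closed set, whereas our assertions need not be
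monotone. Baldan, Corradini and K\"onig \cite{BCK08} use Petri nets as
approximations of graph rewrite systems. Monadic second-order properties
are decidable for vertex replacement grammars \cite{CE12}, which have
also been used to specify parameterized networks \cite{ISV25}. Their
graphs have bounded clique-width. We know of no earlier decision
procedure that combines unbounded cloning or merging, inputs of
unbounded width, and assertions closed under negation.

Several of our tools are classical. The guesses are prophecy variables
\cite{AL91}, and they are combined in the manner of Feferman and Vaught
\cite{FV59}. The records of neighbours resemble star types \cite{PH05}.
The treatment of matched edges adapts filtration \cite{FL79}. Counting
the processes in each local state is standard in parameterized
verification \cite{GS92}. We also rely on theorems about Petri nets and
about the spectra of $\Ctwo$, which are stated where they are needed.

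Section~\ref{sec:prelim} defines graphs and actions and recalls the
facts on Petri nets. Section~\ref{sec:grs} introduces the two classes of
systems and flat strategies. Section~\ref{sec:verif} gives the part of
the reduction that does not depend on the logic.
Section~\ref{sec:logic} completes it for $\Ctwo$ and for description
logics, and proves the undecidability results. Section~\ref{sec:concl}
concludes.

\section{Preliminaries}\label{sec:prelim}

We use the graphs and actions of \cite{BES18}. Edge names play no part
here, so we record only the number of edges between two nodes.

\begin{definition}[Graph]
Let $\Co$ and $\Ro$ be finite sets of \emph{atomic concepts} and
\emph{roles}. A \emph{graph} consists of a finite, possibly empty, set
$N$ of nodes, a labelling $\Phi:N\to\Pow(\Co)$ and, for each role $r$, a
matrix $A_r:N\times N\to\Nat$. The entry $A_r(u,v)$ is the number of
$r$-edges from $u$ to $v$.
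\end{definition}

We write $E(u,v)=\{r\in\Ro\mid A_r(u,v)>0\}$. The inverse role $r^-$ has
the matrix $A_{r^-}=A_r^{\mathsf T}$, and $(r^-)^-=r$. Primes refer to
the graph obtained after an action.

\begin{definition}[Elementary action]
The \emph{elementary actions} are the following.
\begin{itemize}
\item $add_N(i)$ creates an isolated node $i$ without concepts, and
$del_N(i)$ removes $i$ together with its edges.
\item $add_C(i,c)$ and $del_C(i,c)$ add $c\in\Co$ to $\Phi(i)$ and
remove it from $\Phi(i)$.
\item $add_E(i,j,r)$ and $del_E(i,j,r)$ add and remove one $r$-edge from
$i$ to $j$.
\item $i\gg j$ makes $j$ the target of every edge whose target is $i$.
\item $mrg(i,j)$, for $i\neq j$, adds $\Phi(j)$ to $\Phi(i)$, replaces
$j$ by $i$ as an endpoint of every edge, and removes $j$.
\item $cl(i,j,L_{in},L_{out},L_{l\_in},L_{l\_out},L_{l\_loop})$, whose
last five arguments are sets of roles, creates a node $j$ with the
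concepts of $i$. For $v\notin\{i,j\}$ it sets
\[
\begin{array}{ll}
A'_r(v,j)=A_r(v,i)\ \text{ if } r\in L_{in},\qquad &
A'_r(j,v)=A_r(i,v)\ \text{ if } r\in L_{out},\\
A'_r(i,j)=A_r(i,i)\ \text{ if } r\in L_{l\_in}, &
A'_r(j,i)=A_r(i,i)\ \text{ if } r\in L_{l\_out},\\
A'_r(j,j)=A_r(i,i)\ \text{ if } r\in L_{l\_loop}. &
\end{array}
\]
Each of these entries is $0$ when its condition fails.
\end{itemize}
A clone action is \emph{uniform} if $L_{l\_in}=L_{in}$,
$L_{l\_out}=L_{out}$ and $L_{l\_loop}=L_{in}\cap L_{out}$. It is
\emph{full} if all five sets are $\Ro$.
\end{definition}

A uniform clone treats a self-loop as an edge that is both incoming and
outgoing. The full clone is uniform, and is the sesqui-pushout one.

Actions are \emph{local} in the following sense. An action does not
change the subgraph induced by the nodes it does not name. On an induced
subgraph that contains the nodes it names, it has the same effect as if
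that subgraph stood alone.

A \emph{Petri net} has a finite set $T$ of places and a finite set of
transitions $(x,y)\in\Nat^T\times\Nat^T$. The transition $(x,y)$ takes a
\emph{marking} $M\ge x$ to $M-x+y$. A set of markings is
\emph{Presburger} if it is definable in $(\Nat,+,\le)$, and it is always
given by a formula. We use two known results, for Presburger sets $X$
and $Y$.
\begin{description}
\item[(P1)] It is decidable whether some marking of $Y$ is reachable
from some marking of $X$ \cite{Mayr84}. The problem is solvable in
Ackermannian time \cite{LS19}, and is Ackermann-hard already for single
markings \cite{CO21,Leroux21}.
\item[(P2)] If no marking of $Y$ is reachable from $X$, some Presburger
set contains $X$, is disjoint from $Y$ and is closed under the
transitions \cite{Leroux10}.
\end{description}
These forms follow from the statements for single markings of vector
addition systems. One splits each transition into a consuming and a
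producing step. Using control places, one then adds a first phase that
generates $X$ and a last phase that consumes $Y$, from semilinear
representations computed in elementary time. Hardness is meant under
primitive recursive reductions.

\section{Graph Rewriting Systems and Strategies}\label{sec:grs}

\begin{definition}[Rule, match, application]
A \emph{rule} $\rho=(L,\alpha)$ consists of a graph $L$, whose nodes are
labelled by Boolean combinations of atomic concepts, and a sequence
$\alpha$ of elementary actions. These actions name nodes of $L$ and
nodes created by $\alpha$, and $del_E$ may only name an edge of $L$.

A \emph{match} in $G$ is a map $h$, not necessarily injective, from the
nodes of $L$ to those of $G$, such that $h(n)$ satisfies the label of
$n$, and $r\in E(h(m),h(n))$ for every $r$-edge of $L$ from $m$ to $n$.
We write $G\to_\rho G'$ if performing $h(\alpha)$ on $G$ gives $G'$ for
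some match $h$. There is no result if an action refers to an item that
no longer exists, or merges a node with itself.
\end{definition}

\begin{definition}[Oblivious system, separated system]
A finite set of rules is \emph{oblivious} if its left-hand sides have no
edges and it uses only $add_N$, $del_N$, $add_C$, $del_C$ and $cl$.

It is \emph{separated}, for a partition of $\Ro$ into \emph{read roles}
and \emph{write roles}, if
\begin{enumerate}
\item left-hand sides use only read roles and $add_E$ uses only write
roles,
\item $del_E$ does not occur, and
\item every clone action is uniform.
\end{enumerate}
\end{definition}

Edges with read roles are not static. Cloning, merging, redirection and
node deletion all change them, and later matches see the changes.

\begin{definition}[Strategy]
Let $\rho$ range over rules and $\phi$ over the sentences of a logic.
\emph{Strategies} are given by
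\[
s ::= \epsilon \mid \rho \mid [\phi] \mid s;s \mid s\oplus s \mid s\iter .
\]
The relation $\Rightarrow_s$ is, respectively, the identity, $\to_\rho$,
the identity on the models of $\phi$, composition, union, and
reflexive-transitive closure. A strategy is \emph{flat} if no
\emph{test} $[\phi]$ occurs inside an \emph{iteration} $s\iter$.
\end{definition}

Let $App(\rho)$ state that $\rho$ has a match. The trial $\rho?$ of
\cite{BES18} is $\rho\oplus[\neg App(\rho)]$. The strategies $\rho$ and
$\rho!$ of that paper produce the same graphs, and we identify them. If
$s$ is built from rules by $;$ and $\oplus$, its closure $s^*$, which
runs $s$ as long as possible, is $s\iter;[\neg App(s)]$. Here $App(s)$
is the disjunction of $App(\rho)$ over the rules with which $s$ can
start. This strategy is flat whenever the logic expresses $App(s)$. That
holds in $\Ctwo$ for oblivious rules, and in $\mathcal{ALCUI}$ for
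left-hand sides that are forests. Other patterns can still be iterated
with $\circledast$.

\begin{remark}
Outside iterations, left-hand sides need no restriction and may be
decorated with arbitrary formulas of the assertion logic, as in
\cite{BES18}. Such a rule can be replaced by three steps. A first rule
marks the intended image of each node with a fresh concept. A test then
checks the formulas and the edges on the marked nodes. A last rule
matches the marks, removes them and performs the actions. The
precondition is strengthened to exclude the marks.
\end{remark}

\begin{example}\label{ex:proxy}
We adapt the proxy example of \cite{BES18}, iterate it and add merging.
The read roles are $\id{Request}$ and $\id{Link}$, and the write role is
$\id{C2P}$. A proxy of capacity $\ell\ge1$ records its load in one of
the concepts $\id{Load}_0,\dots,\id{Load}_\ell$.

For $k\le\ell$, a rule matches a $\id{Request}$-edge from a
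$\id{Waiting}$ node $i$ to a $\id{Load}_k$ node $j$, and removes
$\id{Waiting}$ from $i$. If $k<\ell$, it adds a $\id{C2P}$-edge from $i$
to $j$ and sets the load of $j$ to $k+1$. If $k=\ell$, it clones $j$
uniformly with $L_{in}=L_{out}=\{\id{Link}\}$, adds a $\id{C2P}$-edge
from $i$ to the clone, and sets the load of the clone to $1$. For
$k+k'\le\ell$, another rule merges two proxies of loads $k$ and $k'$ and
sets the load to $k+k'$. This system is separated, and iterating the
choice of its rules is a flat strategy.
\end{example}

\section{Verification}\label{sec:verif}

\begin{definition}[Specification, correctness]
A \emph{specification} $\{\id{Pre}\}\,s\,\{\id{Post}\}$ consists of a
strategy and two sentences. It is \emph{correct} if $H\models\id{Post}$
whenever $G\models\id{Pre}$ and $G\Rightarrow_s H$. It is flat if $s$
is, and oblivious or separated if the set of rules of $s$ is.
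\end{definition}

We first move all assertions to the end of the run. We assume that the
logic is closed under Boolean connectives and can say that no node
carries a given concept. We also assume that it is closed under
\emph{relativization}: for a sentence $\psi$ and an atomic concept $c$,
there is a sentence $\psi^c$ saying that the subgraph induced by the
$c$-nodes satisfies $\psi$. In the logics of Section~\ref{sec:logic},
these operations take polynomial time.

\begin{definition}[Instance]
An \emph{instance} $(\iota,s,\theta)$ consists of a Boolean combination
$\iota$ of atomic concepts, a strategy $s$ without tests and a sentence
$\theta$. It is \emph{positive} if there is a run $G\Rightarrow_s H$,
called a \emph{witness}, such that every node of $G$ satisfies $\iota$
and $H\models\theta$.
\end{definition}

\begin{lemma}\label{lem:snap}
From a flat specification one can compute, in exponential time, finitely
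many instances such that the specification is incorrect iff one of them
is positive. If the specification is oblivious or separated, so are the
rules of the instances, with the same partition of the roles.
\end{lemma}

\begin{proof}
Distribute composition over choice outside the iterations of
$[\id{Pre}];s;[\neg\id{Post}]$. This gives a finite choice of strategies
\[
[\psi_0];s_1;[\psi_1];\dots;s_m;[\psi_m]
\]
in which no $s_k$ contains a test. The specification is incorrect iff
one of them has a run. We build one instance for each.

Take fresh concepts $\id{Live}_0,\dots,\id{Live}_{m+1}$ and
$\id{Snap}_0,\dots,\id{Snap}_m$. Let $\iota$ say that $\id{Live}_0$ is
the only fresh concept of a node. Obtain $s'_k$ from $s_k$ by requiring
$\id{Live}_k$ on all nodes of left-hand sides, and by following each
$add_N(i)$ with $add_C(i,\id{Live}_k)$. Let $\sigma_k$ be the rule that
matches one $\id{Live}_k$ node $i$, makes a full clone $j$ of it, and
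replaces $\id{Live}_k$ by $\id{Snap}_k$ on $j$ and by $\id{Live}_{k+1}$
on $i$. The strategy of the instance is
\[
\sigma_0\iter;\ s'_1;\ \sigma_1\iter;\ \dots;\ s'_m;\ \sigma_m\iter .
\]
Its sentence $\theta$ says that no node carries any of
$\id{Live}_0,\dots,\id{Live}_m$, and that $\psi_k^{\id{Snap}_k}$ holds
for every $k$.

After each rule application, every node has exactly one fresh concept. A
node that still carries $\id{Live}_k$ after $\sigma_k\iter$ is never
matched again, and falsifies $\theta$. So, in a witness, $\sigma_k$ is
applied exactly once to each $\id{Live}_k$ node.

Consider any run with this property, and let $G_k$ be the subgraph
induced by $\id{Live}_k$ just before $\sigma_k\iter$, without its fresh
concepts. A full clone satisfies $A'_r(u,v)=A_r(f(u),f(v))$, where $f$
sends the clone to its original and fixes the other nodes. Hence, after
$\sigma_k\iter$, both $\id{Snap}_k$ and $\id{Live}_{k+1}$ induce copies
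of $G_k$. By locality, the first copy never changes again. On the
second, $s'_{k+1}$ has exactly the runs that $s_{k+1}$ has on $G_k$.
Thus the sequences $G_0,\dots,G_m$ that arise are exactly those with
$G_{k-1}\Rightarrow_{s_k}G_k$ for all $k\ge1$, and $\theta$ holds iff
$G_k\models\psi_k$ for all $k$. \qed
\end{proof}

We now state what is needed to turn an instance into a Petri net. We
consider only instances without $del_E$. Let $\G$ be a class of graphs
closed under the actions of the instance. The nodes of these graphs may
carry extra information from a finite set, which the actions update.

\begin{definition}[Token system]\label{def:token}
A \emph{token system} for $(\iota,s,\theta)$ has finite sets $B$ and
$T$. A \emph{forecast} on $G\in\G$ is any map $b:N\to B$. To each $G$
and $b$, the system assigns a map $\tau_b:N\to T$ such that the
\emph{token} $\tau_b(u)$ contains $b(u)$. The marking $M(G,b)\in\Nat^T$
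counts the nodes with each token. We require the following.
\begin{description}
\item[(T1)] Whether a map $h$ is a match can be computed from the tokens
of the nodes $h(n)$.
\item[(T2)] Let an elementary action $a$ take $G$ to $G'$, and let $I$
and $I'$ be the nodes it names in $G$ and in $G'$. There is a computable
map $\id{back}:B^{I'}\to B^I$, depending only on $a$, with the following
property. Suppose that forecasts $b$ on $G$ and $b'$ on $G'$ agree
outside $I\cup I'$, and that $b|_I=\id{back}(b'|_{I'})$. Then $\tau_b$
and $\tau_{b'}$ agree outside $I\cup I'$, and $\tau_{b'}|_{I'}$ can be
computed from $a$, $\tau_b|_I$ and $b'|_{I'}$.
\item[(T3)] There is a Presburger set $\id{Fin}$ such that a graph
$H\in\G$ satisfies $\theta$ iff $M(H,b)\in\id{Fin}$ for some $b$.
\item[(T4)] There is a class $\G_0\subseteq\G$ of graphs whose nodes
satisfy $\iota$, such that the instance, if positive, has a witness
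starting in $\G_0$. The set $\id{Ini}$ of all $M(G,b)$ with $G\in\G_0$
is Presburger.
\end{description}
\end{definition}

\begin{lemma}\label{lem:step}
Assume \textup{(T1)} and \textup{(T2)}. For each rule $\rho$ one can
compute a finite set $\Delta_\rho$ of transitions over $T$ such that,
for all $G\in\G$:
\begin{enumerate}
\item If $G\to_\rho G'$ and $b'$ is a forecast on $G'$, then for some
$b$ a transition of $\Delta_\rho$ takes $M(G,b)$ to $M(G',b')$.
\item If a transition of $\Delta_\rho$ takes $M(G,b)$ to $M'$, then
$M'=M(G',b')$ for some $G'$ with $G\to_\rho G'$ and some $b'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (T2) extends to a whole rule application, where $I$ is the
image of the match and $I'$ consists of the matched or created nodes
that exist afterwards. Indeed, composing the maps $\id{back}$ from the
last action to the first determines all intermediate forecasts. The
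tokens are then computed from the first action to the last. Whether the
application has a result depends only on which nodes of the left-hand
side are identified.

Enumerate the surjections $h$ from the nodes of the left-hand side onto
sets $I=\{1,\dots,n\}$ for which there is a result. For each, enumerate
all $t\in T^I$ and $\beta\in B^{I'}$ such that $t$ passes the test of
(T1) and the forecasts contained in $t$ are $\id{back}(\beta)$. Put in
$\Delta_\rho$ the transition that consumes the tokens of $t$ and
produces those computed from $t$ and $\beta$.

For the first claim, define $b$ as $\id{back}(b'|_{I'})$ on $I$ and as
$b'$ elsewhere, and apply (T2). For the second, choose distinct nodes of
$G$ that carry the consumed tokens. They form a match by (T1). Apply the
rule, define $b'$ as $\beta$ on $I'$ and as $b$ elsewhere, and apply
(T2). \qed
\end{proof}

\begin{theorem}[Reduction]\label{th:red}
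From an instance and a token system for it, one can compute a Petri net
and two Presburger sets such that the instance is positive iff some
marking of the second set is reachable from some marking of the first.
\end{theorem}

\begin{proof}
The strategy $s$ is a regular expression over rules. Take an equivalent
automaton with $\epsilon$-moves, an initial state $q_0$ and a final
state $q_f$. The places of the net are the tokens and the states. A move
from $q$ to $q'$ labelled $\rho$ gives the transitions of $\Delta_\rho$,
extended to consume $q$ and produce $q'$. An $\epsilon$-move only
consumes $q$ and produces $q'$. The two sets are $q_0+\id{Ini}$ and
$q_f+\id{Fin}$.

Given a witness that starts in $\G_0$, choose a forecast on its last
graph by (T3). Applying Lemma~\ref{lem:step}(1) from the last step to
the first gives a run of the net between the two sets. Conversely, such
a run starts at some $q_0+M(G,b)$ with $G\in\G_0$. Applying
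Lemma~\ref{lem:step}(2) along it gives $G\Rightarrow_s H$ and $b'$ with
$M(H,b')\in\id{Fin}$. Then $H\models\theta$ by (T3). \qed
\end{proof}

If the token system is computable in elementary time, so is the net.
Then (P1) gives an Ackermannian upper bound, which cannot be improved.

\begin{proposition}\label{prop:hard}
Correctness is Ackermann-hard for flat specifications that are both
oblivious and separated, and whose assertions only say whether the graph
is empty.
\end{proposition}

\begin{proof}
Represent a token on a place $c$ of a Petri net by a node labelled $c$.
A transition becomes a sequence of rules, each of which deletes or
creates one such node. The strategy creates the source marking, iterates
the choice of the transitions, and deletes the target marking. Let
$\id{Pre}$ say that the graph is empty, and $\id{Post}$ that it is not.
The specification is incorrect iff the target is reachable. \qed
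\end{proof}

\section{Assertion Logics}\label{sec:logic}

We construct token systems for two logics, and then show where
decidability stops. In both constructions, $K\ge1$ bounds the numbers
that occur in $\theta$, and $\K$ is the finite semiring obtained from
$\Nat$ by identifying all numbers greater than or equal to $K$.

\subsection{Two-variable logic with counting}

The formulas of $\Ctwo$ use only the variables $x$ and $y$. They are
built from equality, atomic concepts and roles by Boolean connectives
and the quantifiers $\exists^{\ge n}$. The atom $r(x,y)$ means
$r\in E(x,y)$. Relativization restricts the quantifiers. We use the
following result of Kopczy\'nski and Tan \cite{KT15}; for the complexity
bound see \cite{BKT20,BLT25}.
\begin{description}
\item[(S)] For a $\Ctwo$ sentence and unary predicates $X_1,\dots,X_m$,
the vectors $(|X_1|,\dots,|X_m|)$ realized in its finite models form a
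Presburger set. A defining formula can be computed in elementary time.
\end{description}

\begin{theorem}\label{th:c2}
Correctness of flat oblivious specifications with assertions in $\Ctwo$
is decidable and Ackermann-complete.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:snap}, Theorem~\ref{th:red} and
Proposition~\ref{prop:hard}, it suffices to compute in elementary time a
token system for an oblivious instance $(\iota,s,\theta)$.

\paragraph{Removing node creation.}
Take a fresh concept $\id{Seed}$, and require $\neg\id{Seed}$ on all
nodes of left-hand sides. Give each rule one more node $o$, labelled
$\id{Seed}$. Replace $add_N(i)$ by
$cl(o,i,\emptyset,\emptyset,\emptyset,\emptyset,\emptyset)$, followed by
the removal of all concepts from $i$. Replace $\iota$ by
$\iota\vee\id{Seed}$, and restrict the quantifiers of $\theta$ to
$\neg\id{Seed}$. Adding one isolated seed turns an old witness into a
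new one, and removing all seeds does the converse. So we may assume that
$add_N$ does not occur. Let $\G$ be the class of all graphs.

\paragraph{Tokens.}
Let $\Gamma$ be the set of subformulas of $\theta$ with at most one free
variable, taken up to exchanging $x$ and $y$. A \emph{colour} is an
element of $\id{Col}=\Pow(\Gamma)$. The \emph{true colour} of a node is
the set of formulas of $\Gamma$ that it satisfies. Put
\[
B=\K^{\Pow(\Ro)\times\Pow(\Ro)\times\id{Col}} .
\]
Its elements are multisets of triples, counted up to $K$. Informally, a
triple $(X,Y,\gamma)$ in $b(u)$ announces a final descendant of $u$ of
colour $\gamma$, which inherits the incoming edges of $u$ with roles in
$X$ and the outgoing ones with roles in $Y$.

For $m\in B$, let $m\langle X,Y\rangle$ be the image of $m$ under the
map $(X',Y',\gamma)\mapsto(X'\cap X,Y'\cap Y,\gamma)$. This operation is
additive, and
\begin{equation}\label{eq:mask}
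m\langle X,Y\rangle\langle X',Y'\rangle
 = m\langle X\cap X',Y\cap Y'\rangle .
\end{equation}
The \emph{context} of a node $u$ is
\[
\kappa(u)=\sum_{v\neq u} b(v)\langle E(u,v),E(v,u)\rangle ,
\]
and its token is $(\Phi(u),E(u,u),b(u),\kappa(u))$. Condition (T1) holds
because left-hand sides have no edges.

\paragraph{Condition (T2).}
Each remaining action replaces one node $i$ by a set $I'$ of zero, one
or two nodes. The concepts of these nodes, and the sets $E'(d,d')$ for
$d,d'\in I'$, are determined by $\Phi(i)$ and $E(i,i)$. For each
$d\in I'$ there are sets $\id{In}_d$ and $\id{Out}_d$ such that, for
every unnamed node $v$,
\[
E'(v,d)=E(v,i)\cap\id{In}_d,\qquad E'(d,v)=E(i,v)\cap\id{Out}_d .
\]
They are $L_{in}$ and $L_{out}$ if $d$ is the clone, and both are $\Ro$
if $d=i$. Define $\id{back}$ by
\[
b(i)=\sum_{d\in I'} b'(d)\langle\id{In}_d,\id{Out}_d\rangle .
\]
For an unnamed node $v$, additivity and \eqref{eq:mask} give
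\[
\sum_{d\in I'} b'(d)\langle E'(v,d),E'(d,v)\rangle
 = b(i)\langle E(v,i),E(i,v)\rangle .
\]
So $I'$ contributes to $\kappa'(v)$ what $i$ contributes to $\kappa(v)$,
and the token of $v$ is unchanged. For $d\in I'$ we obtain in the same
way
\[
\kappa'(d)=\kappa(i)\langle\id{Out}_d,\id{In}_d\rangle
 +\sum_{d'\in I'\setminus\{d\}} b'(d')\langle E'(d,d'),E'(d',d)\rangle .
\]
This is computable from the token of $i$ and $b'|_{I'}$.

\paragraph{Condition (T3).}
Suppose that each $b(u)$ consists of a single triple
$(\Ro,\Ro,\gamma(u))$. Then $\kappa(u)$ counts, up to $K$, the nodes
$v\ne u$ with each value of $(E(u,v),E(v,u),\gamma(v))$.

A formula of $\Gamma$ is an atom, a Boolean combination of smaller
formulas of $\Gamma$, or of the form $\exists^{\ge n}y\,\psi$. In the
last case, $\psi$ is a Boolean combination of atoms in $x$ and $y$ and
of smaller formulas of $\Gamma$. Thus, if $\gamma$ is taken to be right
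on smaller formulas, the formula can be evaluated at $u$ from the token
of $u$. The context gives the number of suitable $y\neq u$, while
$E(u,u)$ and $\gamma(u)$ settle the case $y=u$.

Call a token \emph{sound} if its forecast is a single triple
$(\Ro,\Ro,\gamma)$ and every such evaluation agrees with membership in
$\gamma$. By induction on formulas, all tokens of a graph are sound iff
every $b(u)$ is the single triple given by the true colour of $u$. Let
$\id{Fin}$ consist of the nonzero markings in which all tokens are sound
and have $\theta$ in their colour. Add the zero marking if the empty
graph satisfies $\theta$.

\paragraph{Condition (T4).}
Let $\G_0$ consist of all graphs whose nodes satisfy $\iota$. Take a
fresh unary predicate $X_t$ for each token $t$. A partition of the nodes
by these predicates determines a forecast $b$. The context of $u$ is
determined by the numbers, up to $K$, of nodes $v\neq u$ with given
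$E(u,v)$, $E(v,u)$ and predicate $X_t$. Hence a $\Ctwo$ sentence $\chi$
can say that the $X_t$ partition the nodes and that every $u\in X_t$ has
$\tau_b(u)=t$. Applying (S) to $\chi\wedge\forall x\,\iota(x)$, and
adding the zero marking, gives $\id{Ini}$.

There are doubly exponentially many tokens, and every construction above
takes elementary time. \qed
\end{proof}

The algorithm needs no invariant, but it can supply one.

\begin{theorem}\label{th:inv}
Let $\{\id{Pre}\}\,(\rho_1\oplus\dots\oplus\rho_n)\iter\,\{\id{Post}\}$
be a correct oblivious specification with assertions in $\Ctwo$. One can
compute a formula $\id{Inv}$ that, on finite graphs, follows from
$\id{Pre}$, is preserved by every $\rho_k$ and implies $\id{Post}$. It
is a finite conjunction of formulas
\[
\forall X_1\dots\forall X_m\,
 \bigl(\chi\Rightarrow\Psi(|X_1|,\dots,|X_m|)\bigr),
\]
where the $X_k$ range over sets of nodes, $\chi$ is a $\Ctwo$ sentence
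that may use them, and $\Psi$ is a Presburger formula.
\end{theorem}

\begin{proof}
Use the tokens above for $\theta=\neg\id{Post}$. Write $G^o$ for $G$
with one isolated node labelled $\id{Seed}$ added. The modified rules
act on $G^o$ as the original ones act on $G$, and the seed stays
isolated.

For each token $t$, a $\Ctwo$ sentence $\chi_t$ over $G$ says that the
predicates $X_{t'}$, together with $t$ on the seed, form a token map
$\tau_b$ of $G^o$. It is written like $\chi$: the seed adds a fixed term
to all other contexts, and its own context is determined by the sizes of
the $X_{t'}$ up to $K$. By (S), the set $X$ of all $M(G^o,b)$ with
$G\models\id{Pre}$ is Presburger.

By correctness, Lemma~\ref{lem:step}(2) and (T3), the transitions of
$\bigcup_k\Delta_{\rho_k}$ cannot reach $\id{Fin}$ from $X$. By (P2),
some Presburger set $Z\supseteq X$ is closed under them and is disjoint
from $\id{Fin}$. These three properties are decidable, so $Z$ can be
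found by enumeration.

Let $\id{Inv}$ say that $M(G^o,b)\in Z$ for all $b$. It has the stated
form, with one conjunct for each $\chi_t$. It follows from $\id{Pre}$
because $X\subseteq Z$, and it implies $\id{Post}$ by (T3). Finally, let
$G\models\id{Inv}$ and $G\to_{\rho_k}H$. By Lemma~\ref{lem:step}(1),
every $M(H^o,b')$ is a successor of some $M(G^o,b)\in Z$, and so belongs
to $Z$. \qed
\end{proof}

For the closure of the same choice $s$, apply the theorem with the
postcondition $\neg App(s)\Rightarrow\id{Post}$.

\subsection{Description logics}

Fix a partition into read roles and write roles. The inverse of a role
has the same status as the role. From now on, $R$ ranges over roles and
their inverses. We may assume that there is at least one write role.

\begin{definition}[The logic $\DL$]
The concepts of $\DL$ are
\[
C ::= \top\mid c\mid\neg C\mid C\vee C\mid(\ge n\ U\ C)
 \mid(\ge_{\mathrm e} n\ R\ C)\mid\exists\pi.C .
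\]
Here $R$ is a write role or its inverse. The expression $\pi$ is a
finite automaton whose letters are read roles, their inverses, and tests
$D?$ for concepts $D$. A node $u$ satisfies
\begin{itemize}
\item $(\ge n\ U\ C)$ if at least $n$ nodes of the graph satisfy $C$;
\item $(\ge_{\mathrm e} n\ R\ C)$ if $\sum_{v\models C}A_R(u,v)\ge n$;
\item $\exists\pi.C$ if some word accepted by $\pi$ can be followed from
$u$ to a node satisfying $C$. A letter $R$ moves along an $R$-edge, and
a letter $D?$ stays at a node satisfying $D$.
\end{itemize}
\emph{Sentences} are Boolean combinations of concepts $(\ge n\ U\ C)$.
\end{definition}

Whatever the partition, $\DL$ contains $\mathcal{ALCUIO}$. The concept
$\exists R.C$ is a special case of one of the last two constructors, and
$\exists U.C$ is $(\ge1\ U\ C)$. A nominal is an atomic concept of which
the assertions say that exactly one node carries it. Rules can remove it
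from clones. Note that $\ge_{\mathrm e}$ counts edges, whereas the
constructor $\mathcal Q$ of \cite{BES18} counts distinct neighbours.

To relativize to $c$, conjoin $c$ to the argument of each counting
constructor and insert $c?$ after each role letter of each automaton, at
every depth.

\begin{example}
In Example~\ref{ex:proxy}, let $\id{Pre}$ say that there is no
$\id{C2P}$-edge and no positive load, and that
$\forall U.(\id{Load}_0\Rightarrow\exists\id{Link}^*.\id{Server})$. A
possible postcondition is
\[
\forall U.\bigl(\neg(\ge_{\mathrm e}\ell+1\ \id{C2P}^-\ \top)\wedge
 \forall\id{C2P}.\exists\id{Link}^*.\id{Server}\bigr).
\]
It says that no proxy is overloaded and that every proxy in use can
reach a server. Both assertions are sentences of $\DL$.
\end{example}

\begin{theorem}\label{th:dl}
Correctness of flat separated specifications with assertions in $\DL$,
for the same partition of the roles, is decidable and
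Ackermann-complete. The same holds for assertions in $\mathcal{ALCUIO}$.
\end{theorem}

We prepare the proof with two lemmas. The first says that the actions of
a separated system move the two ends of an edge independently.

\begin{lemma}\label{lem:lin}
Let an action $a$ of a separated system take $G$ to $G'$. There are
matrices $F_R:N\times N'\to\{0,1\}$ such that, for all $R$,
\begin{equation}\label{eq:lin}
A'_R=F_R^{\mathsf T}A_R\,F_{R^-},
\end{equation}
apart from the one new edge if $a$ is an edge addition. Each $F_R$ is
block diagonal. It is the identity on the unnamed nodes, and its block
on the named nodes depends only on $a$.
\end{lemma}

\begin{proof}
The entry $F_R(u,u')$ is $1$ if $u'$ receives the $R$-edges that leave
$u$. Start with $F_R(u,u)=1$ for $u\in N\cap N'$, and $0$ elsewhere.
This is right for $add_N$, $del_N$, $add_C$, $del_C$ and $add_E$. For
$mrg(i,j)$, also set $F_R(j,i)=1$ for all $R$. For $i\gg j$, move the
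$1$ in row $i$ of each $F_{r^-}$ to column $j$.

For a clone $j$ of $i$, also set $F_r(i,j)=1$ if $r\in L_{out}$, and
$F_{r^-}(i,j)=1$ if $r\in L_{in}$. By \eqref{eq:lin}, an $r$-loop on $i$
then gives an edge from $i$ to $j$ if $r\in L_{in}$, an edge from $j$ to
$i$ if $r\in L_{out}$, and a loop on $j$ if both hold. This is the
definition of uniformity. \qed
\end{proof}

Now fix a separated instance $(\iota,s,\theta)$. Write $\pi_q$ for the
automaton $\pi$ started in state $q$. Let $\Gamma$ contain the
subconcepts of $\theta$, including those in tests, and all concepts
$\exists\pi_q.C$ for each subconcept $\exists\pi.C$. Colours and true
colours are defined from $\Gamma$ as before. Let
$\Pi=\Pow(\id{Col})\times\Pow(\id{Col})$.

\begin{definition}[Presented graph]
A \emph{presented graph} has, for each node $u$ and each read $R$, a set
$p_R(u)\subseteq\Pi$ of \emph{ports}, such that for all nodes $u$ and
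$v$, distinct or not,
\begin{equation}\label{eq:ports}
A_R(u,v)>0\quad\text{iff}\quad p_R(u)\cap p_{R^-}(v)\neq\emptyset .
\end{equation}
Actions update ports by $p'_R(u')=\bigcup\{p_R(u)\mid F_R(u,u')=1\}$.
\end{definition}

Since $add_E$ never uses a read role, \eqref{eq:lin} shows that this
update preserves \eqref{eq:ports}. The set $\Pi$ is bounded, so most
graphs have no presentation. The next lemma shows that presented graphs
nevertheless suffice.

\begin{lemma}\label{lem:pres}
A positive separated instance with $\theta$ in $\DL$ has a witness that
starts in a presented graph.
\end{lemma}

\begin{proof}
Take a witness $G\Rightarrow_s H$, and let $\gamma$ give the true
colours in $H$. Let $W_R$ be the product of the matrices $F_R$ along the
run. For a read role $r$, Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:run}
A^H_r=W_r^{\mathsf T}A^G_r\,W_{r^-}.
\end{equation}
For a node $u$ of $G$, let $S_R(u)=\{\gamma(x)\mid W_R(u,x)>0\}$. Let
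$\Pi_r$ be the set of pairs $(S_r(u),S_{r^-}(v))$ such that $G$ has an
$r$-edge from $u$ to $v$.

Obtain $G^+$ from $G$ by adding, for each read role $r$, an $r$-edge
from $u$ to $v$ whenever $(S_r(u),S_{r^-}(v))\in\Pi_r$. This graph is
presented by
\[
p_r(u)=\{(X,Y)\in\Pi_r\mid X=S_r(u)\},\quad
p_{r^-}(v)=\{(X,Y)\in\Pi_r\mid Y=S_{r^-}(v)\}.
\]
The update \eqref{eq:lin} is monotone, and additional edges never
destroy a match. So the same rules, with the same matches, take $G^+$ to
a graph $H^+$. It has the same nodes, atomic concepts and write edges as
$H$, and at least the read edges of $H$. Equation \eqref{eq:run} holds
for $G^+$ and $H^+$ with the same matrices $W_R$. We claim:
\begin{quote}
$(\ast)$ If $H^+$ has an $R$-edge from $x$ to $y$, where $R$ is read,
then $H$ has an $R$-edge from some $x'$ to some $y'$ with
$\gamma(x')=\gamma(x)$ and $\gamma(y')=\gamma(y)$.
\end{quote}
By transposition it suffices to treat $R=r$. The edge comes from an
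$r$-edge of $G^+$ from $u$ to $v$ with $W_r(u,x)>0$ and
$W_{r^-}(v,y)>0$. So $\gamma(x)\in S_r(u)$ and
$\gamma(y)\in S_{r^-}(v)$. By the construction of $G^+$, the graph $G$
has an $r$-edge from some $u'$ to some $v'$ with $S_r(u')=S_r(u)$ and
$S_{r^-}(v')=S_{r^-}(v)$. Hence there are $x'$ and $y'$ of the required
colours with $W_r(u',x')>0$ and $W_{r^-}(v',y')>0$. They are joined in
$H$ by \eqref{eq:run}. This proves $(\ast)$.

We now show, by induction on nesting depth, that every concept of
$\Gamma$ has the same extension in $H$ and in $H^+$. The only case that
involves read edges is $\exists\pi_q.C$. A path of $H$ is a path of
$H^+$, which gives one inclusion.

For the other, suppose that an accepted word can be followed in $H^+$
from $x$, starting in state $q$, to a node satisfying $C$. We show that
$x$ satisfies $\exists\pi_q.C$ in $H$, by induction on the length of the
word. The empty word and a first letter $D?$ are handled by the outer
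induction hypothesis for $C$ and $D$. Otherwise the first step follows
an $R$-edge to a node $y$ and enters a state $q'$. By the inner
hypothesis, $\exists\pi_{q'}.C\in\gamma(y)$. Take $x'$ and $y'$ from
$(\ast)$. Then $y'$ satisfies $\exists\pi_{q'}.C$ in $H$, and so
$\exists\pi_q.C\in\gamma(x')=\gamma(x)$.

It follows that $H^+\models\theta$, so $G^+\Rightarrow_sH^+$ is a
witness. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:dl}]
As for Theorem~\ref{th:c2}, it suffices to compute in elementary time a
token system for $(\iota,s,\theta)$. First prefix $s$ with an iteration
of the rules that match any two nodes, possibly equal, and add an edge
with a write role between them. The rules remain separated. Positivity
is unchanged, since $\iota$ does not mention edges. Let $\G$ be the
class of presented graphs.

\paragraph{Tokens.}
A forecast gives each node $u$ a row vector $b_R(u)\in\K^{\id{Col}}$ for
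each write $R$. Informally, it counts by colour the final nodes that
will receive an $R$-edge that now leaves $u$. View $b_R$ as a matrix
with one row per node, and define the contexts over $\K$ by
\[
\kappa_R=A_R\,b_{R^-}.
\]
The token of $u$ consists of $\Phi(u)$, its sets of ports, and the rows
$b_R(u)$ and $\kappa_R(u)$. Condition (T1) follows from
\eqref{eq:ports}, since left-hand sides use only read roles.

\paragraph{Condition (T2).}
Define $\id{back}$ by $b_R=F_R\,b'_R$. On the unnamed nodes this
equation says that $b$ and $b'$ agree. For an action other than $add_E$,
\[
\kappa'_R=A'_R\,b'_{R^-}=F_R^{\mathsf T}A_R\,F_{R^-}\,b'_{R^-}
 =F_R^{\mathsf T}A_R\,b_{R^-}=F_R^{\mathsf T}\kappa_R .
\]
Since $F_R$ is block diagonal, unnamed nodes keep their contexts, and
the new contexts of the named nodes depend only on their old ones. For
$add_E(i,j,r)$ we have $b=b'$, and the only changes are
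\[
\kappa'_r(i)=\kappa_r(i)+b_{r^-}(j),\qquad
\kappa'_{r^-}(j)=\kappa_{r^-}(j)+b_r(i).
\]
Concepts and ports also change only on the named nodes, as a function of
their tokens.

\paragraph{Condition (T3).}
Call $b$ \emph{final} if, for each $u$, all rows $b_R(u)$ are the unit
vector of one colour $\gamma(u)$. Let $\overline M$ be the marking with
its entries counted up to $K$. Suppose that $b$ is final and that
$\gamma$ is right on the concepts of smaller depth than some
$C\in\Gamma$. Then $C$ can be evaluated at $u$ from $\overline M$ and
the token of $u$, as follows.
\begin{itemize}
\item Atomic concepts and Boolean connectives are read from the token,
and $(\ge n\ U\ D)$ from $\overline M$.
\item The row $\kappa_R(u)$ counts, up to $K$, the $R$-edges from $u$ to
nodes of each colour. This decides $(\ge_{\mathrm e}n\ R\ D)$.
\item By \eqref{eq:ports}, the presence of a read edge between two nodes
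depends only on their tokens. So a word can be followed in the graph iff
it can be followed, with the same sequence of tokens, in the finite
graph of the tokens present in $\overline M$. This decides
$\exists\pi_q.D$.
\end{itemize}
By induction on depth, $\gamma$ gives the true colours iff it agrees
with all these evaluations. In that case $\overline M$ also determines
whether $\theta$ holds. Hence one can decide from $\overline M$ whether
$b$ is final, $\gamma$ gives the true colours and $\theta$ holds. Let
$\id{Fin}$ be the set of markings that pass this check. It is
Presburger, because $\overline M$ takes finitely many values and each is
described by comparisons with constants.

\paragraph{Condition (T4).}
Let $\G_0$ consist of the presented graphs without write edges whose
nodes satisfy $\iota$. By Lemma~\ref{lem:pres}, a positive instance has
a witness that starts in a presented graph. Its initial write edges can
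instead be created by the prefixed iteration, so there is a witness that
starts in $\G_0$. Any choice of ports presents some graph. Thus
$\id{Ini}$ is the set of all markings whose tokens satisfy $\iota$ and
have zero contexts.

The number of tokens is at most triply exponential, and every
construction takes elementary time. The lower bound is
Proposition~\ref{prop:hard}, whose assertions are in $\mathcal{ALCU}$.
\qed
\end{proof}

\subsection{Limits of decidability}

We use the names of \cite{BES18}. The letter $\mathcal Q$ adds number
restrictions on distinct neighbours, and $\mathcal{S}elf$ adds the
concept $\exists r.\id{Self}$, which holds at nodes with an $r$-loop.

\begin{theorem}\label{th:undec}
Correctness of flat specifications is undecidable in each of the
following cases.
\begin{enumerate}
\item Assertions are in $\Ctwo$, and oblivious systems are extended with
any one of: edges in left-hand sides, $add_E$, $mrg$, or $\gg$.
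\item Assertions are in $\mathcal{ALCU}$, and separated systems are
extended with any one of: a role that is both matched and added,
$del_E$, or non-uniform cloning.
\item Systems are separated, and assertions are in $\mathcal{ALCQU}$ or
in $\mathcal{ALCUS}elf$.
\end{enumerate}
Without flatness, correctness is undecidable for $\mathcal{ALCU}$ and
systems that are both oblivious and separated.
\end{theorem}

\begin{proof}
For the last statement, represent each counter of a two-counter machine
by the number of nodes with some concept $c$. The test
$[\forall U.\neg c]$ is a zero test, and the control of the machine is a
regular expression over rules and tests. Let $\id{Pre}$ say that both
counters are zero, and let $\id{Post}$ be false. The specification is
correct iff the machine does not halt.

For the other statements we use finite automata whose transitions
enqueue or dequeue a letter $a\in\{0,1\}$ on a single queue. It is
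undecidable whether such an automaton can go from its initial state to
its final state, starting and ending with an empty queue; see, e.g.,
\cite{BZ83}. We may assume that no transition leaves the final state.

\paragraph{The common part.}
The precondition says that every node carries $\id{Free}$ and no other
concept. A start rule $\rho_0$ creates a control node labelled by the
initial state. It also picks a $\id{Free}$ node $v_0$ and relabels it
with $\id{Head}$ and $\id{Tail}$. Each transition of the automaton gives
a rule that checks and updates the control node, and does the following.
\begin{itemize}
\item To enqueue $a$, it matches a $\id{Tail}$ node $u$ and a
$\id{Free}$ node $v$, and performs $\id{link}(u,v)$. It removes
$\id{Tail}$ from $u$ and sets the concepts of $v$ to
$\{\id{Tail},\id{Val}_a\}$.
\item To dequeue $a$, it matches a $\id{Head}$ node $u$ and a
$\id{Val}_a$ node $v$, and performs $\id{check}(u,v)$. It moves
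$\id{Head}$ from $u$ to $v$ and removes $\id{Val}_a$ from $v$.
\end{itemize}
In both cases the concepts force $u\neq v$. The strategy is
$\rho_0;(\rho_1\oplus\dots\oplus\rho_k)^*$. Every left-hand side will
have at most one edge, so the exit test is in $\mathcal{ALCU}$. The
postcondition is $\neg\id{Goal}$, where $\id{Goal}$ says that the final
state has been reached and that no node carries $\id{Val}_0$ or
$\id{Val}_1$.

Consider a run that ends in $\id{Goal}$, and let $v_0,\dots,v_n$ be the
successive $\id{Tail}$ nodes. The $n$ linked pairs are the
$(v_i,v_{i+1})$. There are also $n$ checked pairs, which are the
successive moves of $\id{Head}$ from $v_0$. If the two sets of pairs
coincide, letters are dequeued in the order in which they were enqueued,
and the automaton accepts. They do coincide in each of three situations:
\begin{description}
\item[(a)] every checked pair is linked;
\item[(b)] every linked pair is checked;
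\item[(c)] all linked and checked pairs belong to one partial function.
\end{description}
For (a) and (b) this follows by counting. In (c), the function sends
$v_i$ to $v_{i+1}$, so $\id{Head}$ visits $v_0,\dots,v_n$ in order.

\begin{table}[t]
\centering
\begin{tabular}{c@{\quad}l@{\quad}l@{\quad}l@{\quad}l@{\quad}l}
\toprule
 & $\id{link}$ & $\id{check}$ & Added to $\id{Pre}$
 & Added to $\id{Goal}$ & Start graph\\
\midrule
1 & edge & edge & & $\id{Fun}$ & a path\\
2 & add & add & & $\id{Fun}$ & no edges\\
3 & merge & merge & $\forall x\,r(x,x)$ & $\id{Fun}'$ & loops only\\
4 & redirect & redirect & $\forall x\,r(x,x)$ & $\id{Fun}'$ & loops only\\
5 & add & edge & $\id{None}$ & & no edges\\
6 & edge & delete & & $\id{None}$ & a path\\
7 & grow & edge & & & one node with a loop\\
8 & add & probe & $\id{None}$ & $\id{Loops}$ & no edges\\
\bottomrule
\end{tabular}
\medskip
\caption{Eight ways of enforcing the order of the queue.}\label{tab:undec}
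\end{table}

\paragraph{The eight variants.}
Table~\ref{tab:undec} completes the construction, with a single role
$r$. Its operations on $(u,v)$ are as follows.
\begin{itemize}
\item \emph{Edge} puts an $r$-edge from $u$ to $v$ in the left-hand
side. \emph{Delete} does the same and then performs $del_E(u,v,r)$.
\emph{Add} is $add_E(u,v,r)$.
\item \emph{Merge} and \emph{redirect} first perform
$cl(u,y,\emptyset,\emptyset,\{r\},\emptyset,\emptyset)$ and remove all
concepts from $y$. They continue with $mrg(v,y)$ and with
$y\gg v;del_N(y)$, respectively. If $u$ has an $r$-loop, both create an
$r$-edge from $u$ to $v$, and they join no other pair of nodes.
\item \emph{Grow} creates $v$, instead of matching it, by
$cl(u,v,\emptyset,\emptyset,\{r\},\emptyset,\{r\})$.
\item \emph{Probe} makes a uniform clone $x$ of $u$ with
$(L_{in},L_{out})=(\emptyset,\{r\})$, and then a uniform clone $y$ of
$v$ with $(L_{in},L_{out})=(\{r\},\emptyset)$. It performs $mrg(x,y)$
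and sets the concepts of $x$ to $\{\id{Probe}\}$. The node $x$ gets an
$r$-loop iff there was an $r$-edge from $u$ to $v$. It is never named
again.
\end{itemize}
The sentences are
\[
\begin{array}{ll}
\id{Fun}=\forall U.(<2\ r\ \top),\qquad &
\id{Fun}'=\forall x\,\neg\exists^{\ge2}y\,(x\neq y\wedge r(x,y)),\\
\id{None}=\forall U.\forall r.\bot, &
\id{Loops}=\forall U.(\id{Probe}\Rightarrow\exists r.\id{Self}).
\end{array}
\]

In rows 1--4, every linked or checked pair is an $r$-edge of the final
graph, so (c) holds. In rows 5, 7 and 8, the only $r$-edges between
distinct nodes $v_i$ join linked pairs. Every check requires such an
edge, either directly or through $\id{Loops}$, so (a) holds. In row 6,
every linked pair carries an edge that has to be deleted, so (b) holds.
Thus, if the specification is incorrect, the automaton accepts.

Conversely, take an accepting run of the automaton with $n$ enqueue
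steps. Start from the graph in the last column, on the nodes
$v_0,\dots,v_n$, or on $v_0$ alone in row 7. Enqueuing and dequeuing the
nodes in this order reaches $\id{Goal}$, where no rule applies. So the
specification is incorrect.

Rows 1--4 prove the first item and rows 5--7 the second. Rows 2 and 8
use separated systems, and prove the third. \qed
\end{proof}

This settles both classes for the eight description logics whose closure
under substitutions is examined in \cite{BES18}. All eight are fragments
of $\Ctwo$.

\begin{corollary}
Let $\mathcal L$ extend $\mathcal{ALCUO}$ by any subset of
$\{\mathcal I,\mathcal Q,\mathcal{S}elf\}$. Correctness of flat
oblivious specifications with assertions in $\mathcal L$ is decidable.
Correctness of flat separated specifications with assertions in
$\mathcal L$ is decidable iff $\mathcal L$ is $\mathcal{ALCUO}$ or
$\mathcal{ALCUIO}$.
\end{corollary}

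\section{Conclusion}\label{sec:concl}

For flat strategies, we have decided partial correctness over all finite
graphs in two cases: oblivious systems with $\Ctwo$ assertions, and
separated systems with assertions in an extension of $\mathcal{ALCUIO}$.
Both problems have the complexity of Petri net reachability, and neither
needs an invariant from the user.

The results also show that closure under substitutions, the criterion of
\cite{BES18}, does not by itself carry decidability over to loops.
Two-variable logic with counting handles any fixed number of merges, but
not a loop of merges, even one that matches no edge. Counting edges with
write roles, instead of neighbours, is compatible with such loops.

Rules that consume edges are outside both classes, which is why
Example~\ref{ex:proxy} records requests served and loads in concepts. It
would be useful to find a decidable class that contains such rules.
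Termination, restricted nesting of closures, and subclasses of lower
complexity also remain to be studied.

\end{document}
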